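# Reimbursement Instead of Secrecy in Costly Clock Auctions with Informed Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidders in a clock auction are usually assumed to choose simultaneously, which on a blockchain requires hiding their messages. We ask whether a seller can leave the messages public and reimburse participation costs instead. Prices are $0,1,\dots,T$, each stay costs a fee $c<1/2$, and the bidders share a commonly known value $V$ on the price grid. They answer publicly, in a fresh random order each round. Apart from ties, all subgame-perfect equilibria have the same sale price, whatever the number of bidders. Without reimbursement this price is erratic: at $c=1/18$, an object worth 999 sells for 899 and an object worth 1000 sells for zero. No equilibrium, with hidden or public choices, earns more than $V/(1+2c)$. A seller who knows a sufficiently large $V$ can come within $5/4$ of this ceiling through promises that are never paid. Our main result concerns a seller who knows only that $\theta T\le V\le T$, for a fixed $\theta>0$. One schedule, which reimburses a vanishing share of each fee, approaches the ceiling for all these values in every equilibrium. For rational $c$, its relative loss is $O(1/\log T)$. When $\theta<1/(1+2c)$, no anonymous round-only schedule improves this order.

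**Keywords:** clock auctions; transaction fees; reimbursement; sequential moves; war of attrition; revenue guarantees.

## 1 Introduction

A bidder who must pay to remain in an ascending auction would like to know first whether her rivals are remaining. If she can see their choices, an early stay may persuade her to leave. Nelson, Stanick, Lock, and Marmolejo-Cossío [1] study how a seller should reimburse such costs when choices are simultaneous. They point out that implementing their game on a blockchain requires keeping each response secret and binding until all are released. This leads to a different question:

> *If bidders can see each other's confirmations, can reimbursement recover the revenue that secrecy would provide?*

Secrecy is demanding on a public ledger. A bidder can withhold the opening of a commitment [1, Section 6.2], and the tip attached to a sealed bid can disclose it [2]. A contract can avoid sealed responses by polling the active bidders one at a time, in a random order redrawn at every price. We call this the *open clock*, and we call the simultaneous game the *hidden clock*.

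We keep the settlement and reimbursement rules of [1]. We concentrate on the part of the auction that generates revenue in their binary example, a contest between bidders who already know the common value. Money is measured in price increments. A long clock therefore corresponds to a fine grid with a fee proportional to the increment.

### 1.1 Our results

**Prices on the open clock.** We solve the open clock for any number of bidders and any anonymous round-only schedule that creates no ties. Certain rounds end the auction whenever they are reached. Without reimbursement, their distances below the value grow geometrically, with ratio about $1+1/(2c)$. The sale price is then a sawtooth function of the value that returns to zero infinitely often. Additional bidders do not raise it.

**A seller who knows the value.** Net revenue is at most $V/(1+2c)$ on either clock. On the hidden clock, every schedule admits an equilibrium with price zero. On the open clock, for large $V$, promises totaling $O(\log V)$ per bidder bring every equilibrium within $5/4$ of the ceiling. None of them is ever paid.

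**A seller who does not know the value.** We construct one schedule that serves all grid values in $[\theta T,T]$ and all numbers of bidders. It reimburses an $O(1/\log T)$ share of each fee, and the share rises with the price. Its relative loss against the ceiling tends to zero, at rate $O(1/\log T)$ for rational fees. We prove a matching lower bound for all anonymous round-only schedules when $\theta<1/(1+2c)$.

**Private signals.** We apply this schedule to the $n$-bidder binary wallet game of [1], with $c<1/(2n-2)$. After a change to its opening payment, it supports a sorting equilibrium whose revenue is asymptotically the highest among sorting equilibria of either clock.

### 1.2 Related work

The closest work is [1], which solves the revenue problem on a hidden two-bidder clock with four decisions, at a selected symmetric equilibrium. Its Appendix B.3 considers two informed bidders on a hidden clock running from the first increment to $V$. It shows that the symmetric equilibrium without reimbursement earns $(1+o(1))V/(1+2c)$, in our units. Our ceiling adapts the accounting identity in its Appendix B.2. That paper does not solve the game with visible choices.

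Backward induction in costly sequential contests has a long history. In O'Neill's dollar auction, the first mover wins with a bid determined by a remainder of the budget [3]. Harris and Vickers derive a succession of critical distances from the finish in a race [4]. Our recursion belongs to this tradition, with a shrinking prize, a redrawn order, and costs chosen by a designer. McAdams [5] studies deterrence by visible costly bids. Ambrus, Burns, and Ishii [6] find low-revenue equilibria when bidding opportunities arrive at random times.

Steering play through promises that are never paid is the idea behind Monderer and Tennenholtz's $k$-implementation [7]. Our seller is more restricted, since a promise cannot exceed the fee or depend on who stays. Rounded geometric sequences like those in Section 3.2 arise in the Josephus problem, where Odlyzko and Wilf [8] analyze them by summing rounding errors. We use the same device.

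### 1.3 Organization

Section 2 describes the two clocks and the revenue ceiling. Section 3 solves the open clock. Section 4 designs reimbursements and treats private signals. Section 5 discusses the scope of the results.

## 2 Model

### 2.1 The hidden and open clocks

One object is offered to $n\ge2$ bidders. The price in round $t\in\{0,\dots,T\}$ is $t$. In each round $t<T$, every active bidder either stays or exits permanently.

1. A sole stayer buys the object at price $t$.
2. Two or more stayers advance to round $t+1$. If that round is $T$, one of them is drawn uniformly and buys at $T$.
3. If nobody stays, one of the bidders active in round $t$ is drawn uniformly and buys at $t$.

On the *hidden clock*, choices within a round are simultaneous. On the *open clock*, each round begins with a public, independent, uniform draw of an order of the active bidders. They choose in that order and observe all earlier choices.

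### 2.2 Values, fees, and payoffs

Except in Section 4.5, all bidders have the same value $V\in\{1,\dots,T\}$, which is common knowledge among them. Every stay costs a fee $c\in(0,1/2)$, paid to a third party. We write
$$
\lambda=1+\frac1{2c}>2,\qquad \beta=\frac1{1+2c}=1-\frac1\lambda .
$$

The seller announces a *schedule* $\rho\in[0,c]^T$ and pays $\rho_t$ for each stay in round $t$. These are the anonymous round-only rules of [1]. The net cost of a stay is $k_t=c-\rho_t$.

Bidders are risk neutral and do not discount. The winner gains $V-P$, where $P$ is the sale price, and every bidder bears the net costs of her stays. With total reimbursements $R$, the seller's net revenue is $\Pi=P-R$.

### 2.3 Equilibrium and revenue guarantees

*Equilibrium* means subgame-perfect equilibrium in behavioral strategies. One exists because the game is finite. Continuation payoffs exclude sunk costs. In any equilibrium, all continuation payoffs at the start of round $V$ are zero: a bidder can secure zero, and no sale at a price of $V$ or more gives a positive payoff.

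**Definition 1 (Revenue guarantee).** The *guarantee* $G_n(\rho,V)$ is the smallest expected net revenue over all equilibria of the open clock.

**Proposition 1 (Two benchmarks).** *Fix any schedule.*

*(i) On either clock, every equilibrium satisfies*
$$
\mathbb E[\Pi]\le\beta\bigl(V-2c\,\mathbb E[R]\bigr)\le\beta V. \tag{1}
$$

*(ii) The hidden clock has an equilibrium with sale price zero.*

*Proof.* Let $Y$ be the total number of stays. The bidders' utilities sum to $V-\Pi-cY$. Each bidder's expected utility is nonnegative, since she can exit at price zero. Each price increase needs two stays, so $Y\ge2P=2(\Pi+R)$. Taking expectations gives (1).

For (ii), let only the active bidder with the lowest index stay in each round $t<V$. Use any equilibrium from round $V$ onward. The designated bidder gets $V-t-k_t$, which exceeds $(V-t)/2$ and hence her exit payoff. Any other bidder who stays pays $k_t$ for a continuation worth zero. No one-step deviation is profitable. ∎

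We call $\beta V$ the *ceiling*. With two bidders, the hidden clock approaches it in the symmetric equilibrium studied in [1]. By (ii), no schedule secures positive revenue across all of that clock's equilibria.

## 3 Equilibrium on the open clock

### 3.1 Stopping rounds

Suppose two bidders remain and the first has just stayed. The second follows only if her continuation payoff covers her net cost. Otherwise she exits and the first wins. Before the order is drawn, each bidder is equally likely to be that winner, and this prospect can finance earlier stays.

To record the total continuation payoff, set $w_V=0$ and, for $t<V$,
$$
w_t=\begin{cases}w_{t+1}-2k_t,& w_{t+1}\ge2k_t,\\ V-t-k_t,& w_{t+1}<2k_t.\end{cases} \tag{2}
$$
In the second case, $t$ is a *stopping round*. A *tie* is an equality $w_{t+1}=2k_t$. The schedule is *strict at $V$* if there is no tie for $0\le t<V$, and then $V-1$ is a stopping round. A tie requires either $k_{V-1}=0$ or
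$$
V-s=k_s+2\sum_{r=t}^{s-1}k_r\quad\text{for some }0\le t<s<V. \tag{3}
$$
Thus all schedules outside finitely many hyperplanes are strict at every value.

**Theorem 2 (A unique sale price).** *Suppose $\rho$ is strict at $V$. For every $n\ge2$, every equilibrium of the open clock ends with probability one in the first stopping round. The first mover in that round stays and wins.*

*Proof.* We use backward induction on $t\le V$. Consider any equilibrium of a subgame that starts in round $t$, before the order is drawn. We claim that:

- (a) the expected continuation payoffs are nonnegative and sum to at most $w_t$, and each equals $w_t/2$ if exactly two bidders are active;
- (b) if $t<V$, the auction ends as described in the first stopping round $s\ge t$.

Section 2.3 gives the case $t=V$. Let $t<V$. Exiting yields between $0$ and $(V-t)/2$, and exactly zero if a rival stays. Being the sole stayer yields $V-t-k_t>(V-t)/2$.

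*Suppose $w_{t+1}<2k_t$.* Consider a bidder $i$ who moves after exactly one stay, and suppose she stays. If nobody follows her, her payoff from round $t+1$ onward is $w_{t+1}/2<k_t$.

Otherwise, condition on the history up to and including the next stay, made by some bidder $j$. Since $j$ could have exited, her expected payoff from round $t+1$ onward is at least $k_t$. By (a), that of $i$ is at most $w_{t+1}-k_t<k_t$.

In both cases $i$ loses by staying, so she exits. The first mover can therefore be the sole stayer, and she strictly prefers this. The order is uniform, so (a) and (b) follow.

*Suppose $w_{t+1}>2k_t$.* Then $t<V-1$. If nobody has stayed, the last mover stays and wins. If exactly one bidder has stayed, the last mover also stays, earning $w_{t+1}/2-k_t>0$. Hence, if nobody has stayed before her, the second-to-last mover earns $w_{t+1}/2-k_t>0$ by staying and zero by exiting.

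At least two bidders therefore stay. Total payoffs are at most $w_{t+1}-2k_t=w_t$, with equality and equal shares when only two are active. Claim (b) passes from $t+1$ to $t$. ∎

### 3.2 The spacing of stopping rounds

Suppose $k_{V-1}>0$. As a bookkeeping device, continue (2) to negative $t$ with $\rho_t=0$. There are then infinitely many stopping rounds. Write them as $V-d_i$, with *gaps* $1=d_0<d_1<\cdots$. Under a strict schedule, Theorem 2 says that
$$
P=V-\max\{d_i:d_i\le V\}. \tag{4}
$$
Define the blocks $B_i=\{r\in\mathbb Z:V-d_{i+1}<r\le V-d_i\}$, which partition the rounds below $V$.

**Lemma 3 (Growth of the gaps).** *For every $i$,*
$$
\lambda d_i-\tfrac12<d_{i+1}\le\lambda d_i+\tfrac12+\frac1c\sum_{r\in B_i}\rho_r. \tag{5}
$$
*If $1<\lambda'\le1+1/(2k_r)\le\lambda''<\infty$ for all $V-d_{i+1}\le r\le V-d_i$, then also*
$$
\lambda'd_i-\tfrac12<d_{i+1}\le\lambda''d_i+\tfrac12. \tag{6}
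$$

*Proof.* Put $s=V-d_i$, $t=V-d_{i+1}$, and $\ell=s-t$. The inequalities $0\le w_{t+1}<2k_t$ read
$$
k_s+2\sum_{r=t+1}^{s-1}k_r\le d_i<k_s+2\sum_{r=t}^{s-1}k_r .
$$
The right side is at most $(2\ell+1)c$. The left side is at least $(2\ell-1)c-2\sum_{r\in B_i}\rho_r$. Solving for $d_{i+1}=d_i+\ell$ gives (5). Bounding each $k_r$ by its largest and smallest permitted values gives (6). ∎

Define the *unreimbursed gaps* by
$$
g_0=1,\qquad g_{i+1}=\lfloor\lambda g_i+\tfrac12\rfloor .
$$
The first inequality in (5) implies $d_{i+1}\ge2d_i$ and $d_i\ge g_i\ge2^i$.

**Proposition 4 (No reimbursement).** *Let $\rho=0$, and suppose no number $\lambda g_i+1/2$ is an integer. This holds whenever $\lambda$ is an integer or irrational. Every equilibrium of the open clock then has price $V-\max\{g_i:g_i\le V\}$. For integer $\lambda$,*
$$
P=V-\lambda^{\lfloor\log_\lambda V\rfloor}.
$$

*Proof.* By (5), $d_i=g_i$. A tie would mean $g_i=(2\ell+1)c$ for some integer $\ell$, so that $\lambda g_i=g_i+\ell+1/2$. The schedule is therefore strict, and (4) applies. ∎

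The loss is not confined to exceptional values. Weight the values in $[g_i,g_{i+1})$ in proportion to $1/V$. As $i\to\infty$, the average of $P/V$ tends to
$$
\frac1{\ln\lambda}\int_1^\lambda\Bigl(1-\frac1x\Bigr)\frac{dx}x=1-\frac\beta{\ln\lambda}.
$$
At $c=1/18$ this share is about $0.61$, against a ceiling of $0.9$. At $c=1/1998$ it is about $0.86$, against a ceiling of $0.999$.

## 4 Reimbursement as a substitute for secrecy

By (4), the seller wants a gap just above $V/\lambda$. The next gap then exceeds $V$, and the object sells just below $\beta V$. Since gaps grow geometrically, a small change near the value can move the sale price a long way.

### 4.1 Promises that are never paid

Let $P^*$ be the largest integer strictly below $\beta(V-c)$. Since $\beta c<1/4$, we have $P^*>\beta V-5/4$.

**Theorem 5 (Known value).** *If $V\ge\lambda^2$, there is a schedule with*
$$
\sum_t\rho_t\le\log_\lambda V+\lambda
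$$
*under which, for every $n\ge2$, every equilibrium of the open clock has price $P^*$ and pays no reimbursement.*

**A numerical illustration.** Take $c=1/18$, so $\lambda=10$, and let $V=1000$. Without reimbursement the stopping rounds are $999$, $990$, $900$, and $0$, and the object sells for nothing. Now promise to cover the fee at price $950$ alone. The third stopping round moves to $899$ and the fourth moves below zero. The object sells for $899$, so price $950$ is never reached. Table 1 gives further values.

*Table 1. The open clock at $c=1/18$. The last column is $\sum_t\rho_t/c$ for the schedule in the proof.*

| $V$ | Ceiling | Price without reimbursement | $P^*$ | Fees promised |
|---:|---:|---:|---:|---:|
| 500 | 450 | 400 | 449 | 41 |
| 999 | 899.1 | 899 | 899 | 0 |
| 1000 | 900 | 0 | 899 | 1 |
| 2000 | 1800 | 1000 | 1799 | 11 |

*Proof of Theorem 5.* Put $e_0=V-P^*$, so $e_0>V/\lambda\ge\lambda$. Set $e_{j+1}=\lfloor e_j/\lambda\rfloor$ if this number is at least $\lambda$. Otherwise set $e_{j+1}=1$ and stop. Each consecutive pair $(d,d')=(e_{j+1},e_j)$ satisfies $d'\ge\lambda d$.

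For each pair, spread a total reimbursement of $c(d'-\lambda d)$ over the $d'-d-1$ rounds strictly between $V-d'$ and $V-d$. This is feasible because $(\lambda-1)d>1$. Reimburse no other round. The net costs in these intermediate rounds sum to $d/2-c$.

Round $V-1$ is a stopping round. Suppose $V-d$ is one, so that $w_{V-d}=d-c$. Going backward through the intermediate rounds, $w$ falls to $c$. It remains positive, so none of them is a stopping round or a tie. Since $c<2c$, round $V-d'$ is the next stopping round.

By induction, $P^*$ is a stopping round. The definition of $P^*$ gives $w_{P^*}=V-P^*-c>2cP^*$, so no round in $[0,P^*)$ is a stopping round or a tie. Theorem 2 gives the price, and every reimbursed round lies above it.

There are at most $\log_\lambda V$ pairs. Each pair but the last receives less than $c\lambda<1$. The last has $d=1$ and $d'<\lambda(\lambda+1)$, so it receives less than $c\lambda^2<\lambda$. ∎

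### 4.2 One schedule for every value

Theorem 5 tailors the promises to $V$. Now fix $\theta\in(0,1)$ and require one schedule to serve every integer value in $[\theta T,T]$. Some reimbursements may now have to be paid, since a price above the sale price for one value can lie below it for another. Define
$$
\operatorname{Loss}_n(\rho)=\max_{V\in\mathbb Z\cap[\theta T,T]}\Bigl(1-\frac{G_n(\rho,V)}{\beta V}\Bigr).
$$

**Theorem 6 (Unknown value).** *Fix $c\in(0,1/2)$ and $\theta\in(0,1)$, and let $T$ be sufficiently large. All constants and thresholds depend only on $c$ and $\theta$.*

*(i) There is a nondecreasing schedule $\widehat\rho$, strict at every value, with $\max_t\widehat\rho_t=O(1/\ln T)$ and $\sup_n\operatorname{Loss}_n(\widehat\rho)\to0$ as $T\to\infty$. If $c$ is rational, then*
$$
\sup_n\operatorname{Loss}_n(\widehat\rho)=O(1/\ln T).
$$

*(ii) If $\theta<\beta$, there is $\eta>0$ such that, for every schedule $\rho$ and every $n\ge2$,*
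$$
\operatorname{Loss}_n(\rho)\ge\eta/\ln T .
$$

The fee is rational whenever it and the increment are multiples of a currency unit. The condition $\theta<\beta$ says that the ceiling for the highest value exceeds the lowest value. If it fails, a posted price of $\theta T$ earns at least as much as either clock.

**Why one schedule suffices.** About $\log_\lambda T$ stopping rounds lie between the value and the sale price. Almost all are very close to $V$, relative to the length of the clock. Reimbursing a small share of the fee near $V$ slightly raises the growth ratio at each of these steps. A share of order $1/\ln T$ thus compounds into a constant factor. Each value responds mainly to the reimbursement rate in its own neighborhood, so a slowly varying rate can adjust all values at once.

### 4.3 Proof of the upper bound

The proof defines the schedule, shows that it leaves the smallest gaps unchanged, follows the remaining gaps to the sale price, and bounds the payments. Write $L=\ln T$.

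**Step 1: define the schedule.** Put
$$
C=4\lambda\ln\lambda\,\bigl(1+\ln(\lambda/\theta)\bigr),\qquad 
\mu_j=\min_{0\le i<j}\bigl(g_{i+1}+\tfrac12-\lambda g_i\bigr)\in(0,1].
$$
Let $I\ge1$ be the largest index with $Cg_I<\mu_IL$. Then $I\to\infty$ as $T\to\infty$, and $g_I\le L$.

Let $N$ be the largest integer with $A:=g_I\lambda^{N+1}\le\theta T$. Thus $A>\theta T/\lambda$ and $N\sim L/\ln\lambda$. Set
$$
\omega=\frac2{g_I}+\frac\lambda{\theta N},
$$
which tends to zero. If $\lambda$ is rational with denominator $b$, every $\mu_j$ is at least $1/(2b)$. Maximality of $I$ then gives $C(\lambda+1)g_I\ge Cg_{I+1}\ge L/(2b)$, so $\omega=O(1/L)$.

For $\delta\in[2\omega,3\omega]$ and $0\le t\le T$, define
$$
\varepsilon_t=\frac1N\Bigl(\delta+\ln\frac{\max\{t,A\}}A\Bigr),\qquad 
k_t=\frac1{2(\lambda e^{\varepsilon_t}-1)}, \tag{7}
$$
and let $\widehat\rho_t=c-k_t$ for $t<T$. This schedule is feasible and nondecreasing. Each $k_t$ is positive and strictly decreasing in $\delta$, so each equation (3) excludes at most one $\delta$. Choose $\delta$ so that the schedule is strict at every value.

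For large $T$ we have $\delta\le1$ and $N\ge L/(2\ln\lambda)$. Hence $\varepsilon_t\le C/(2\lambda L)\le1$, and
$$
\lambda e^{\varepsilon_t}\le\lambda+\frac CL,\qquad 
\frac{\widehat\rho_t}{k_t}=\frac{\lambda e^{\varepsilon_t}-\lambda}{\lambda-1}\le\frac CL. \tag{8}
$$

**Step 2: check the smallest gaps.** Fix $V\in[\theta T,T]$. Suppose $d_i=g_i$ for some $i<I$. By (6) and (8),
$$
d_{i+1}\le\lambda g_i+\frac{Cg_i}L+\frac12<\lambda g_i+\mu_I+\frac12\le g_{i+1}+1 .
$$
Since $d_{i+1}\ge g_{i+1}$, these two integers are equal. By induction, $d_I=g_I$.

**Step 3: follow the next $N$ gaps.** Let $m=I+N$. Since $V\ge A$, definition (7) gives
$$
g_I\bigl(\lambda e^{\varepsilon_V}\bigr)^N=e^\delta V/\lambda. \tag{9}
$$
The sequence $\varepsilon_t$ is nondecreasing, so (6) yields
$$
\ln(d_{i+1}/d_i)\le\ln\lambda+\varepsilon_V+1/d_i .
$$
Sum over $I\le i<m$, using (9) and $\sum_{i\ge I}1/d_i\le2/g_I$. We obtain $\lambda d_m\le e^{4\omega}V$. In particular, $d_m\le V/2$ for large $T$, so these steps involve no negative rounds.

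On $[0,T]$, the function $\varepsilon_t$ has Lipschitz constant $1/(NA)$. For $I\le i<m$, the lower bound in (6) therefore gives
$$
\ln(d_{i+1}/d_i)\ge\ln\lambda+\varepsilon_V-\frac{d_{i+1}}{NA}-\frac1{d_i}.
$$
Here $\sum_{i<m}d_{i+1}\le2d_m\le T$. The two error terms thus sum to at most $T/(NA)+2/g_I\le\omega$. Using (9) again,
$$
e^{\omega}V\le\lambda d_m\le e^{4\omega}V .
$$
Since $\omega V>1$ for large $T$, (5) gives $d_{m+1}>V$. By (4), every equilibrium has price
$$
P=V-d_m\ge\Bigl(\beta-\frac{e^{4\omega}-1}\lambda\Bigr)V. \tag{10}
$$

**Step 4: bound the payments.** The bidders' expected utilities are nonnegative, so their expected net costs total at most $V$, however many bidders there are. By (8), $\mathbb E[R]\le CV/L$. Together with (10), this gives $\operatorname{Loss}_n(\widehat\rho)=O(\omega+1/L)$ uniformly in $n$, proving part (i). ∎

### 4.4 Proof of the lower bound

A schedule that does well at the highest value must spend little. We show that it then leaves the gaps almost unchanged for some lower value at which the unreimbursed price is poor. Fix $\theta'\in(\theta,\beta)$, and put $\tau=(\theta'-\theta)/16$ and $L=\ln T$.

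**Step 1: bound the effect of reimbursements on the gaps.** For a schedule that is strict at $V$, define
$$
Z(V)=\sum_{t=0}^{V-1}\frac{\rho_t}{V-t}.
$$
We claim that there is $\zeta\in(0,c)$, depending only on $c$ and $\tau$, such that
$$
Z(V)\le\zeta\quad\Longrightarrow\quad d_i\le(1+\tau)g_i\ \text{ for all }i. \tag{11}
$$
Let $z_i=\sum_{t\in B_i}\rho_t/(V-t)$, so that $\sum_iz_i=Z(V)$. On $B_i$ we have $V-t<d_{i+1}$. Hence (5) implies
$$
d_{i+1}(1-z_i/c)\le\lambda d_i+\tfrac12. \tag{12}
$$
Choose $J$ so large that
$$
Q:=\prod_{i\ge J}\frac{1+2^{-i-2}}{1-2^{-i-2}}<1+\tau .
$$
Then choose $\zeta$ so small that $Q\le(1+\tau)(1-\zeta/c)$ and
$$
\lambda g_i+\tfrac12<(g_{i+1}+1)(1-\zeta/c)\quad\text{for all }i<J .
$$
Suppose $Z(V)\le\zeta$. Induction using (12) gives $d_i=g_i$ for $i\le J$. For $i\ge J$, combine (12) with $g_{i+1}>\lambda g_i-1/2$ and $d_i\ge g_i\ge2^i$ to get
$$
\frac{d_{i+1}}{g_{i+1}}\le\frac{d_i}{g_i}\cdot\frac{1+2^{-i-2}}{1-2^{-i-2}}\cdot\frac1{1-z_i/c}.
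$$
Since $\prod_i(1-z_i/c)\ge1-\zeta/c$, claim (11) follows.

**Step 2: reduce to strict schedules.** Set $\eta=\zeta c(\theta'-\theta)/3$, and suppose some schedule has loss below $\eta/L$.

Behavioral strategies form a compact set, and payoffs in every subgame are jointly continuous in strategies and reimbursements. Along a convergent sequence of schedules, any sequence of equilibria therefore has a subsequence converging to an equilibrium of the limit schedule. Thus $G_n(\cdot,V)$ is lower semicontinuous.

There are finitely many values, so all schedules close to ours also have loss below $\eta/L$. Schedules that are strict at every value are dense. We may therefore assume that ours is one of them.

**Step 3: use the highest value to bound the promises.** At $V=T$, inequality (1) gives $\mathbb E[R]\le\eta T/(2cL)$. The sale price is at least $(1-\eta/L)\beta T$, which exceeds $\theta'T$ for large $T$. At least two bidders are reimbursed in each earlier round, so
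$$
\sum_{t\le\theta'T}\rho_t\le\frac{\eta T}{4cL}.
$$
Exchanging the order of summation gives
$$
\sum_{1\le V\le\theta'T}Z(V)\le(1+L)\sum_{t\le\theta'T}\rho_t\le\frac{\eta T}c. \tag{13}
$$

**Step 4: find a value with a low price.** Call an integer $V\in[\theta T,\theta'T]$ *interior* if, for some $i$,
$$
(1+\tau)g_i\le V\le g_{i+1}/(1+\tau). \tag{14}
$$
Every other integer in this range lies in an interval $\bigl(g_j/(1+\tau),(1+\tau)g_j\bigr)$ with $g_j\le2T$. There are $O(L)$ such intervals, and their total length is at most $\sum_{g_j\le2T}2\tau g_j\le8\tau T$. For large $T$, at least $(\theta'-\theta)T/3$ values are therefore interior.

By (13) and the choice of $\eta$, some interior value has $Z(V)\le\zeta$. For the index $i$ in (14), claim (11) gives $d_i\le V$. Also, $\lambda g_i\ge g_{i+1}-1/2\ge(1+\tau)V-1/2$. By (4),
$$
\Pi\le P\le V-g_i\le\beta V-\frac{\tau V-1/2}\lambda .
$$
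The relative loss at this value is bounded away from zero as $T$ grows. This contradicts a loss below $\eta/L$ and proves part (ii). ∎

### 4.5 Private signals

Consider the binary wallet game of [1]. Each of $n$ bidders is independently *high* with probability $q\in(0,1)$ and otherwise *low*, and she observes only her own type. With $M$ high bidders, the common value is $aM$, where $a$ is a positive integer. The cap is $T=na$.

We use perfect Bayesian equilibrium in the weak sense of [1]: play is optimal after every observation, and beliefs follow Bayes' rule on the equilibrium path. An equilibrium is *sorting* if high types stay and low types exit at price zero. Write $\overline V=a\,\mathbb E[M\mathbf 1_{M\ge2}]$.

**Proposition 7 (Sorting on the open clock).** *Fix $n$, $q$, and $c<1/(2n-2)$. On either clock and under any schedule, a sorting equilibrium earns at most $\beta\overline V+1$. Take $\widehat\rho$ from Theorem 6(i) with $\theta=1/n$, and raise its opening payment to $c$. For large $a$, the open clock then has a sorting equilibrium earning $(1-o(1))\beta\overline V$ as $a\to\infty$.*

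*Proof.* Under sorting, the price is zero if $M\le1$. If $M\ge2$, the opening reveals the value. Apply the accounting of Proposition 1 from round 1 onward, where there are at least $2(P-1)$ stays. It bounds conditional expected revenue by $\beta(aM+2c)\le\beta aM+1$.

For the construction, prescribe sorting regardless of earlier opening moves. Each bidder permanently regards the other opening stayers as high and the opening exiters as low. After $m\ge2$ opening stays, high types play an equilibrium of the known-value subgame with $V=am$. A low type who has stayed plays a sequential best response.

The opening stay is free, and rivals' opening actions do not respond to it. A high type gains by staying when all rivals are low. Otherwise, staying gives her a nonnegative payoff and exiting gives zero.

A low type gets zero by exiting, and also by staying when all rivals are low. Suppose she stays alongside $m-1\ge1$ high rivals, who then act as if $V=am$. Before the first stopping round, the proof of Theorem 2 shows that a high last mover stays if at most one bidder has stayed. It also shows that a high second-to-last mover stays if nobody has. Some rival therefore stays in each such round, whatever the low type does.

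By (10), she can thus win only at a price of at least $(1-o(1))\beta am$. The fee restriction gives $m\le n<\lambda$, so $\beta m>m-1$. For large $a$, that price exceeds her value $a(m-1)$, and the deviation is unprofitable.

Finally, (10) and Step 4 of Section 4.3 apply to each continuation with $M\ge2$. Opening payments total at most $nc$, which gives the stated revenue. ∎

## 5 Discussion and conclusion

Public confirmations give reimbursement a larger role than it has under secrecy. On a long hidden clock, two informed bidders who play symmetrically already deliver almost all attainable revenue. On the open clock, the difference between zero and almost the whole ceiling can be a single promised fee. The sale price is also the same in every equilibrium of a strict schedule, so the seller need not rely on symmetric play.

Redrawing the order matters. Suppose instead that the order is fixed and all net costs are positive. Backward induction from round $V$ shows that nobody follows the first active bidder, because a follower's continuation payoff is zero. The object then sells at the opening price.

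The results have a specific scope. The claims about all equilibria concern a commonly known value on the grid, while Proposition 7 selects a sorting equilibrium. The lower bound concerns anonymous round-only schedules evaluated at their worst equilibrium. The constructions also require an exactly known fee and bidders who carry out a long backward induction. The compounding that makes small reimbursements effective makes prices sensitive to small errors in the fee. We have not determined the best guarantee for off-grid values or uncertain fees, or the exact rate for irrational $c$.
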